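# Optimal Local Learning Rates up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines learn a regression function at an essentially optimal rate on a set $T$, provided that the function is smooth on a tube around $T$ that is as wide as a cell. We determine how far this tube can be shrunk. We consider unknown convex sets $T\subset\mathbb R^d$ of bounded curvature, smoothness $\alpha$ on a tube of width $\delta\ge0$, and learning methods that only use labels within distance $r$ of the test point. Up to a factor $\log^2n$, the minimax excess risk on $T$ is
$$
n^{-\frac{2\alpha}{2\alpha+d}}+\frac1{nr^d}+\frac1n\Bigl(r^2\max\bigl\{\delta,n^{-\frac2{d+1}}\bigr\}\Bigr)^{-\frac{d-1}4}.
$$
Without a tube and without a restriction on the method, the unknown boundary thus costs $n^{-(d+3)/(2d+2)}$. This is polynomially smaller than the error $n^{-2/(d+1)}$ with which the boundary can be located, and smaller than $n^{-1/2}$ in every dimension. Localization multiplies this cost by $r^{-(d-1)/2}$, whichever algorithm is run on the cells.

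## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $\mathrm P$ on $X\times[-1,1]$, where $X\subset\mathbb R^d$, and let $f^*_{\mathrm P}(x)=\mathbb E(y|x)$. If the smoothness of $f^*_{\mathrm P}$ varies over $X$, the global risk of a predictor $f$ mainly reflects the roughest region. More information is contained in the local excess risks
$$
\mathcal E_T(f):=\int_T(f-f^*_{\mathrm P})^2\,d\mathrm P_X,\qquad T\subset X .
$$
The learner is not told on which sets $T$ the regression function is smooth, nor on which of them it will be evaluated.

Eberts and Steinwart (2015) study this problem for the Voronoi partition support vector machine (VP-SVM), which trains a Gaussian SVM on each cell of a partition of radius $r_n$. Their Corollary 9 gives the rate $n^{-2\alpha/(2\alpha+d)+\xi}$ on $T$, for all $\xi>0$, if $f^*_{\mathrm P}$ has smoothness $\alpha$ on the $\delta$-neighborhood $T^{+\delta}$ of $T$. The exponent is optimal (Stone, 1982). The result requires $\delta\ge2r_n$, however, and $r_n$ must be at least of order $n^{-1/(2\alpha+d)}$. Near the boundary of a region of smoothness there is no guarantee.

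Later work on spatial decompositions treats general kernels (Mücke, 2019), classification (Blaschzyk and Steinwart, 2022), data-dependent partitions (Hamm and Steinwart, 2021), and Gaussian processes (Szabó et al., 2023). Adaptation to local smoothness is also achieved by variable bandwidths (Lepski et al., 1997) and by aggregation over trees (Kuzborskij and Cesa-Bianchi, 2020; Liautaud et al., 2025). To our knowledge, none of this work determines the risk up to an unknown curved boundary.

Two other lines of research come closer. The first is edge estimation. A $C^2$ hypersurface, or a convex set, can be recovered at the rate $n^{-2/(d+1)}$ and no faster (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995; Brunel, 2013). The second uses sleeping experts (Freund et al., 1997) to obtain guarantees on many sets at once. The closest result we know is that of Chatterjee and Goswami (2022), whose fixed-design oracle inequality holds on all subsets simultaneously; see also Tosh and Hsu (2022). Such bounds charge for a description of $T$. Describing a convex body to accuracy $\epsilon$ takes about $\epsilon^{-(d-1)/2}$ bits, which leads to $n^{-2/(d+1)}$ again. Ardeshir et al. (2026) avoid this charge in classification, but they assume that every set of a known family is realizable.

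In this article we show that one can learn on a convex set much faster than one can learn the set, and we find the optimal rate for every tube width. We also show that localization, which is compatible with consistency (Zakai and Ritov, 2009) and with optimal rates away from the boundary, has a polynomial price at the boundary. The lower bound comes from an example in which many convex sets on one side of an interface each touch many convex sets on the other side.

Section 2 fixes the setting. Section 3 explains how local fits are glued together, and Section 4 collects the necessary geometric estimates. The learning rates and lower bounds are stated in Section 5, and the proofs are given in Section 6.

## 2 Description of the Local Learning Problem

Throughout, $d\ge2$, $n\ge3$, and $X=[0,1]^d$. We write $|E|$ for the Lebesgue measure of a set, $B(x,t)$ for closed Euclidean balls, and $E^{+t}:=E+B(0,t)$. We fix $b\ge1$, $\rho\in(0,1/10]$, and a Besov space $B^\alpha_{q,\infty}(\mathbb R^d)$ with
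$$
q=2,\ \alpha>d/2\qquad\text{or}\qquad q=\infty,\ \alpha>0 .
$$
The first is the scale used by Eberts and Steinwart, and the second is the Hölder–Zygmund scale. Both consist of continuous functions. Positive constants $c,C,c_0,c_1$ depend only on $d,\alpha,b,\rho$.

We use three assumptions.

- **(P)** $\mathrm P_X$ has a Lebesgue density on $X$ with values in $[1/b,b]$.
- **(T)** $T=K^{+\rho}$ for a non-empty compact convex set $K$. Moreover, $\delta\in[0,\rho]$ and $T^{+\delta}\subset X$.
- **(B)** $f^*_{\mathrm P}$ coincides almost everywhere on $T^{+\delta}$ with a function $g$ in the unit ball of $B^\alpha_{q,\infty}(\mathbb R^d)$.

Assumption (T) says that a ball of radius $\rho$ rolls freely inside $T$. Flat faces are allowed. No smoothness is assumed outside $T^{+\delta}$, and $\delta=0$ means that there is no tube.

A measurable learning method $D\mapsto f_D$ is called ***$r$-local*** if $f_D(x)$ depends only on $x$, on the inputs $x_1,\dots,x_n$, and on those labels $y_i$ for which $\|x_i-x\|\le r$. Every method is $\sqrt d$-local. A method that treats cells of diameter at most $r$ separately is $r$-local, even if the cells are computed from all inputs. In particular, the VP-SVM and its training/validation version are $2r_n$-local.

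## 3 A Gluing Principle for Local Fits

Our method first discards all explanations of the data that fail a family of moment tests. It then looks for one function that is close to every remaining explanation, each on its own set.

A *candidate* is a triple $\theta=(\mathrm P,T,\delta)$ satisfying (P) and (B), where $T$ is a convex body and $S:=T^{+\delta}\subset X$. For each candidate we fix a function $g$ as in (B). By continuity, $|g|\le1$ on $S$. Objects belonging to a second candidate $\theta'$ are primed.

For a cube $Q$, let $Q^*$ be the concentric cube with three times the side length. Let $e_Q$ be the distance in $L_\infty(Q^*)$ from $g$ to the polynomials of degree at most $\lfloor\alpha\rfloor$. The following fact is standard.

**Lemma 1** *The dyadic cubes $Q\subset X$ of side $t$ satisfy $\sum_Qe_Q^2\le Ct^{2\alpha-d}$. If $q=\infty$, each of them satisfies $e_Q\le Ct^\alpha$.*

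Put $\varepsilon:=(\log n)/n$. Partition $X$ into dyadic cubes of a common side $H\in[\rho n^{-1/d}/(8\sqrt d),1]$, called *cells*. For a cell $A$, let $\Phi_A$ consist of the functions $\mathbf 1_Eu$, where $E\subset A^*\cap X$ is an ellipsoid and $u$ is a polynomial of degree at most $2\lfloor\alpha\rfloor$ with $|u|\le1$ on $E$.

The subgraphs of these functions are described by boundedly many polynomial inequalities of bounded degree, so they form a VC class. Hence $\Phi_A$ contains a $1/n$-net with respect to $L_1(X)$ that has at most $n^C$ elements (van der Vaart and Wellner, 1996, Theorem 2.6.7). For $\varphi$ in this net and $k\in\{0,1\}$, let $m_{k,\varphi}$ be $n^{-1}\sum_iy_i^k\varphi(x_i)$, rounded down to a multiple of $1/n$. We call $\mathrm P$, and every candidate containing it, *plausible on $A$* if
$$
\bigl|m_{k,\varphi}-\mathbb E_{\mathrm P}\,y^k\varphi(x)\bigr|\le c_0\bigl(\sqrt{\varepsilon\|\varphi\|_{L_1}}+\varepsilon\bigr)\qquad\text{for all such }k,\varphi. \tag{1}
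$$
Multiscale confidence regions of this kind are well known; see Davies et al. (2009). The next lemma shows that plausible candidates nearly agree wherever they overlap substantially.

**Lemma 2** *For sufficiently large $c_0$, the following statements hold.*

*(i) If $\mathrm P$ satisfies (P), then with probability $\mathrm P^n$ at least $1-1/n$ it is plausible on all cells.*

*(ii) Let $\theta,\theta'$ be plausible on $A$, let $Q\subset A$ be a dyadic cube, and let $L\subset S\cap S'\cap Q^*$ be a convex body. Then*
$$
\sup_L|g-g'|\le c_1\bigl(e_Q+e'_Q+\sqrt{\varepsilon/|L|}\bigr).
$$

*(iii) If $\theta,\theta'$ are plausible on $A$, then*
$$
\int_{S\cap S'\cap A}(g-g')^4\,dx\le C\log n\,\bigl(\varepsilon+H^d\varepsilon^{\frac{4\alpha}{2\alpha+d}}\bigr).
$$

We now pass from pairs to whole families. For a finitely supported probability measure $\mu$ on candidates, define
$$
M(x):=\mu\{\theta:x\in T\},\qquad
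I_A(\mu):=\iint\int_{T\cap T'\cap A}\frac{(g-g')^2}{M+1/n}\,dx\,d\mu(\theta)\,d\mu(\theta').
$$

**Lemma 3** *Let $\Theta$ be a set of candidates and $\operatorname{pen}:\Theta\to[0,\infty)$. Assume that $I_A(\mu)\le\int\operatorname{pen}\,d\mu$ for all finitely supported probability measures $\mu$ on $\Theta$. Then there is a measurable $f:A\to[-1,1]$ such that*
$$
\int_{T\cap A}(f-g)^2\,dx\le\operatorname{pen}(\theta)+|A|/n\qquad\text{for all }\theta\in\Theta .
$$

The proof combines the weighted average of the awake experts (Freund et al., 1997) with a minimax argument, as is common in multi-objective learning (Haghtalab et al., 2023). The size of $\Theta$ does not enter the bound.

## 4 Volume Estimates for Convex Sets

In this section all candidates satisfy (T), and $h\le H\le\rho/4$ are powers of $1/2$. The *depth* of $x\in T$ is
$$
w_\theta(x):=\rho+\delta-\operatorname{dist}(x,K)\ \ge\ \delta .
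$$
For two candidates we write $w:=\max\{w_\theta,w_{\theta'}\}$ on $T\cap T'$, and $L_Q:=S\cap S'\cap Q^*$. The first estimate says that a common point which is deep in one of the two sets forces a large overlap.

**Lemma 4** *Let $Q$ be a dyadic cube of side $h$, let $x\in T\cap T'\cap Q$, and let $0<t\le\min\{w(x),h\}$. Then $L_Q$ contains an ellipsoid with one semi-axis $ct$ and $d-1$ semi-axes $c\min\{\sqrt t,h\}$.*

Convexity limits the number of places at which two sets can overlap only slightly.

**Lemma 5** *Let $A$ be a cell and $0<t\le h^2$. Let $\mathcal Q$ be the set of dyadic cubes $Q\subset A$ of side $h$ that contain a point $x\in T\cap T'$ with $w(x)\ge t$. Then*
$$
\sum_{Q\in\mathcal Q}|L_Q|^{-1}\le C\bigl(t^{-\frac{d+1}2}+t^{-\frac12}H^dh^{-2d}\bigr).
$$

Finally, after normalization by $M$, the boundary layers of arbitrarily many candidates occupy hardly more space than a single layer.

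**Lemma 6** *Let $A$ be a cell, $0<t\le\rho/4$, and $M_t(x):=\mu\{\theta:x\in T,\ w_\theta(x)<t\}$. Then*
$$
\int_A\frac{M_t}{M+1/n}\,dx\le CH^{d-1}\,t\log n .
$$

## 5 Learning Rates up to the Boundary

### 5.1 Matching Upper and Lower Bounds

For $\delta\in[0,\rho]$ and $r\in[n^{-1/d},\sqrt d\,]$, we define
$$
\delta_n:=\max\bigl\{\delta,n^{-\frac2{d+1}}\bigr\},\qquad
\Psi_n(\delta,r):=n^{-\frac{2\alpha}{2\alpha+d}}+\frac1{nr^d}+\frac1n\bigl(r^2\delta_n\bigr)^{-\frac{d-1}4}.
$$

**Theorem 7** *For every $r\in[n^{-1/d},\sqrt d\,]$ there is an $r$-local method with values in $[-1,1]$ that has the following property. If $\mathrm P$ satisfies (P), then with probability $\mathrm P^n$ at least $1-1/n$,*
$$
\mathcal E_T(f_D)\le C\,\Psi_n(\delta,r)\log^2n
$$
*holds simultaneously for all $T$ and $\delta$ satisfying (T) and (B).*

Since $\mathcal E_T(f_D)\le4$ and $\Psi_n\ge1/n$, the bound also holds in expectation. The method needs to know neither $T$ nor $\delta$. Our second result shows that only the logarithm can be improved.

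**Theorem 8** *Let $\delta\in[0,\rho]$ and $r\in[n^{-1/d},\sqrt d\,]$. For every $r$-local method there are $\mathrm P$ and $T$ satisfying (P), (T), and (B) such that*
$$
\mathbb E_{D\sim\mathrm P^n}\,\mathcal E_T(f_D)\ge c\,\Psi_n(\delta,r).
$$
*Here $\mathrm P_X$ is uniform and the labels are $\pm1$. The second and third terms of $\Psi_n$ already arise for regression functions that are constant on $T^{+\delta}$.*

Let us explain the third term informally. A $C^2$ interface carries about $N=\delta_n^{-(d-1)/2}$ caps for which the data cannot decide to which side they belong. Each costs $1/n$, and for $\delta=0$ the total $N/n$ is the edge estimation rate. In our problem, a cap is harmful only if admissible sets on both sides lay claim to it. Two convex sets on opposite sides can dispute essentially one cap. The worst configuration is therefore a $\sqrt N\times\sqrt N$ array of caps, whose rows are claimed from below and whose columns are claimed from above. It costs $\sqrt N/n$. An $r$-local method can be confronted with a separate array, of $Nr^{d-1}$ caps, at each of $r^{-(d-1)}$ places along the boundary.

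### 5.2 The Minimal Tube Width and the Price of Localization

Comparing the three terms of $\Psi_n$ yields the following.

**Corollary 9** *Let $r=n^{-u}$ with $0\le u\le1/(2\alpha+d)$, and let $\delta=\rho n^{-v}$ with $v\in[0,\infty]$. Under (P), (T), and (B), the rate $n^{-2\alpha/(2\alpha+d)}$ can be attained uniformly by $r$-local methods, up to logarithmic factors, if and only if*
$$
2u+\min\Bigl\{v,\frac2{d+1}\Bigr\}\le\frac{4d}{(d-1)(2\alpha+d)} .
$$
*For unrestricted methods the same criterion holds with $u=0$.*

For unrestricted methods, the tube can thus be removed exactly when
$$
\alpha\le\alpha^*:=\frac{d(d+3)}{2(d-1)} .
$$
A bound that pays for locating the boundary allows this only for $\alpha\le d/(d-1)$. For $\alpha>\alpha^*$ a tube is necessary, and its minimal width is $n^{-4d/((d-1)(2\alpha+d))}$, up to logarithms.

The finest partitions admitted by Eberts and Steinwart have $r\asymp n^{-1/(2\alpha+d)}$, and their result requires $\delta\gtrsim r$. At this degree of locality, no tube is needed if $\alpha\le(3d+1)/(2d-2)$. Otherwise the minimal width is $r^{2(d+1)/(d-1)}$, which is $r^6$ in the plane.

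If $\delta=0$ and $\alpha\ge\alpha^*$, every method with polynomially shrinking $r$ is polynomially suboptimal. For example, let $d=2$ and $\alpha=5$. The optimal rate is $n^{-5/6}$, the optimal rate of $n^{-1/12}$-local methods is $n^{-19/24}$, and the edge estimation rate is $n^{-2/3}$. The lower bound applies to the VP-SVM with any kernels and any cell-wise parameter selection.

A dimension-free bound on the cost of the boundary holds even without a curvature assumption.

**Theorem 10** *There is a method with the following property. If $\mathrm P$ satisfies (P), then with probability at least $1-1/n$,*
$$
\mathcal E_T(f_D)\le C\bigl(n^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac12}\bigr)\log^2n
$$
*holds for all convex bodies $T\subset X$ that satisfy (B) with $\delta=0$.*

For general convex bodies, the exponent of the boundary term therefore lies between $1/2$ and $(d+3)/(2d+2)$. We do not know its value. Our methods use $\alpha$, $b$, and $\rho$ and are not computationally efficient, and we do not claim that the VP-SVM itself attains Theorem 7. The upper bounds also leave open the case $q=2$, $\alpha\le d/2$.

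## 6 Proofs

### 6.1 Proofs of Section 3

**Proof of Lemma 1.** We use the following form of Whitney's inequality (Brudnyi, 1970; DeVore, 1998, Section 6). On every grid of cubes of side $t$ there is a piecewise polynomial of degree at most $\lfloor\alpha\rfloor$ whose $L_q$-distance to $g$ is at most $Ct^\alpha$. The cubes $Q^*$ belong to $3^d$ grids of side $3t$, which settles the case $q=\infty$.

For $q=2$, fix one of these grids and let $g_\nu$ be the approximant on its $\nu$-th dyadic refinement. Equivalence of norms on polynomials gives
$$
\|g_{\nu+1}-g_\nu\|_{L_\infty(Q^*)}\le C(2^{-\nu}t)^{-d/2}\|g_{\nu+1}-g_\nu\|_{L_2(Q^*)} .
$$
We take the $\ell_2$-norm over the cubes of the grid and sum over $\nu$. Since $\alpha>d/2$,
$$
\Bigl(\sum\|g-g_0\|^2_{L_\infty(Q^*)}\Bigr)^{1/2}\le C\sum_{\nu\ge0}(2^{-\nu}t)^{\alpha-d/2}\le Ct^{\alpha-d/2}.\qquad\blacksquare
$$

**Proof of Lemma 2.** (i) The variable $y^k\varphi(x)$ is bounded by $1$ and has variance at most $b\|\varphi\|_{L_1}$. There are at most $n^C$ tests in total, so Bernstein's inequality and a union bound give the claim.

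(ii) Since $|g-g'|\le2$ on $L$, we may assume $|L|\ge\varepsilon$ and $e'_Q\le1$. By John's theorem there is an ellipsoid $E\subset L$ whose $d$-fold dilate contains $L$. In particular $|E|\ge d^{-d}|L|$. Approximating by the net and applying (1) to both $\mathrm P$ and $\mathrm P'$, we obtain
$$
\bigl|(\mathbb E_{\mathrm P}-\mathbb E_{\mathrm P'})\,y^k\mathbf 1_Eu\bigr|\le C\sqrt{\varepsilon|E|}\qquad\text{whenever }\mathbf 1_Eu\in\Phi_A,\ k\in\{0,1\}. \tag{2}
$$
Let $p,p'$ be polynomials attaining $e_Q,e'_Q$, and put $\Delta:=\sup_E|p-p'|$. We may assume $\Delta>0$ and set $u:=(p-p')/\Delta$. Equivalence of norms on the unit ball, transported to $E$ by an affine map, gives $\int_Eu^2\,dx\ge c|E|$ and $\sup_L|u|\le C$.

On $E$ we have $|p'|\le2$. We apply (2) to $u$ with $k=1$ and to $p'u/2$ with $k=0$, and find
$$
\int_E(g-p')u\,d\mathrm P_X-\int_E(g'-p')u\,d\mathrm P'_X\le C\sqrt{\varepsilon|E|}.
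$$
The first integral is at least $(c\Delta/b-be_Q)|E|$, and the second is at most $be'_Q|E|$. Hence $\Delta\le C(e_Q+e'_Q+\sqrt{\varepsilon/|L|})$. It remains to note that $|g-g'|\le e_Q+e'_Q+C\Delta$ on $L$.

(iii) We use adaptive subdivision in the manner of Birman and Solomyak (1967). Let $L:=S\cap S'\cap A$ and $a\in(0,2]$. Call a dyadic cube $Q\subset A$ *rough* if $c_1(e_Q+e'_Q)>a/2$, and let $N(a)$ be the number of rough cubes.

By Lemma 1, at most $\min\{(H/t)^d,Ct^{2\alpha-d}a^{-2}\}$ rough cubes have side $t$. If $q=\infty$, none has side less than $ca^{1/\alpha}$. Summing over $t$ gives
$$
N(a)\le Ca^{-d/\alpha}\quad(q=2),\qquad N(a)\le CH^da^{-d/\alpha}\quad(q=\infty).
$$
Starting from $A$ and subdividing rough cubes, we obtain a partition of $A$ into at most $1+2^dN(a)$ cubes that are not rough. If such a cube $Q$ contains a point of $L$ with $|g-g'|>a$, then (ii) implies $|L\cap Q|\le4c_1^2\varepsilon a^{-2}$. Therefore
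$$
|\{x\in L:|g-g'|>a\}|\le\min\bigl\{H^d,\ C\varepsilon a^{-2}(1+N(a))\bigr\}.
$$
We integrate this bound against $4a^3\,da$ over $(0,2]$. For $q=2$ the result is at most $C\varepsilon$, because $d/\alpha<2$. For $q=\infty$ we split the integral at $a_0:=\varepsilon^{\alpha/(2\alpha+d)}$. Using $\varepsilon a_0^{2-d/\alpha}=a_0^4$, we obtain the bound
$$
H^da_0^4+C\varepsilon+CH^d\varepsilon\int_{a_0}^2a^{2-d/\alpha}\,\frac{da}a\le C\log n\,(\varepsilon+H^da_0^4).\qquad\blacksquare
$$

**Proof of Lemma 3.** Given $\mu$, let $f_\mu(x)$ and $V(x)\le1$ be the mean and the variance of $g(x)$ under $\mu$, conditionally on $x\in T$. Both are set to zero if $M(x)=0$. Then $I_A(\mu)=\int_A2M^2V/(M+1/n)\,dx$. Since $M\le M^2/(M+1/n)+1/n$,
$$
\int\!\!\int_{T\cap A}(f_\mu-g)^2\,dx\,d\mu=\int_AMV\,dx\le I_A(\mu)+\frac{|A|}n\le\int\operatorname{pen}\,d\mu+\frac{|A|}n .
$$
The set $\mathcal F:=\{f\in L_2(A):|f|\le1\}$ is convex and weakly compact. The map
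$$
(f,\mu)\mapsto\int\Bigl(\int_{T\cap A}(f-g)^2\,dx-\operatorname{pen}(\theta)\Bigr)d\mu(\theta)
$$
is convex and weakly lower semicontinuous in $f$, and affine in $\mu$. By the minimax theorem (Sion, 1958), for every finite subset of $\Theta$ some $f\in\mathcal F$ satisfies the asserted inequalities on that subset. Each inequality defines a weakly closed subset of $\mathcal F$, so compactness yields an $f$ that satisfies all of them. $\blacksquare$

### 6.2 Proofs Related to the Volume Estimates of Section 4

**Proof of Lemma 4.** By symmetry, assume $w_\theta(x)\ge t$. Let $z\in K$ and $z'\in K'$ be the points nearest to $x$, and put $R:=\rho+\delta$ and $R':=\rho+\delta'$. Then $B(z,R)\subset S$ and $B(z',R')\subset S'$, while $\|x-z\|\le R-t$ and $\|x-z'\|\le R'$.

Move $x$ a distance $t/2$ towards $z'$, stopping if $z'$ is reached. The resulting point $\tilde x$ satisfies $\|\tilde x-z\|\le R-t/2$ and $\|\tilde x-z'\|\le R'-t/2$. If $\|v\|^2\le\rho t/4$ and $\langle v,\tilde x-z\rangle\le Rt/8$, then
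$$
\|\tilde x+v-z\|^2\le(R-t/2)^2+Rt/4+\rho t/4\le R^2 .
$$
The same implication holds for $z'$ and $R'$.

Let $c':=\min\{1/8,\sqrt\rho/2\}$. Let $\Pi$ be the centered ellipsoid with semi-axis $c't$ in the direction of $\tilde x-z$, which is arbitrary if $\tilde x=z$, and with remaining semi-axes $c'\min\{\sqrt t,h\}\ge c't$. For all $v\in\Pi$ with $\langle v,\tilde x-z'\rangle\le0$, we have shown that $\tilde x+v\in S\cap S'$. Moreover, $\|\tilde x+v-x\|\le h$, so that $\tilde x+v\in Q^*$. Thus $L_Q$ contains half of $\tilde x+\Pi$, and hence a translate of $\Pi/2$. $\blacksquare$

**Proof of Lemma 5.** Assume $\mathcal Q\ne\emptyset$, and put $L:=S\cap S'\cap A$ and $W:=[-1,1]^d$. Every $Q\in\mathcal Q$ lies in $L+hW$, so
$$
h^d\,\#\mathcal Q\le|L+hW| .
$$
Fix $Q\in\mathcal Q$ and a corresponding point $x$. The convex set $L_Q$ contains $x+\frac hH(L-x)$ as well as the ellipsoid $\Pi_Q$ provided by Lemma 4. It therefore contains their Minkowski average. The cube $\sqrt t\,W$ is covered by $Ct^{-1/2}$ translates of $\Pi_Q$, so
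$$
|L_Q|\ge2^{-d}\bigl|\tfrac hHL+\Pi_Q\bigr|\ge c\sqrt t\,\bigl|\tfrac hHL+\sqrt t\,W\bigr| .
$$
By convexity, the last set contains a translate of $\lambda(L+hW)$, where $\lambda:=\min\{h/H,\sqrt t/h\}$. Hence $|L_Q|\ge c\sqrt t\,(\lambda h)^d\,\#\mathcal Q$. Summing the reciprocals gives the bound $Ct^{-1/2}(\lambda h)^{-d}$, which implies the claim. $\blacksquare$

**Proof of Lemma 6.** Fix a $\rho/2$-net $Z\subset X$ of $X$ with at most $C$ points. Assign to each candidate a point $z_\theta\in Z$ with $\operatorname{dist}(z_\theta,K)\le\rho/2$. For fixed $z\in Z$, put
$$
F(x):=\mu\{\theta:z_\theta=z,\ x\in T\},\qquad\lambda:=4t/\rho\le1,\qquad x^\lambda:=z+(1+\lambda)(x-z).
$$
If $z_\theta=z$ and $x^\lambda\in T$, the convexity of $\operatorname{dist}(\cdot,K)$ gives
$$
\operatorname{dist}(x,K)\le\frac{\rho+\lambda\rho/2}{1+\lambda}\le\rho-t .
$$
In this case $x\in T$ and $w_\theta(x)\ge t$. The candidates with $z_\theta=z$ thus contribute at most $F(x)-F(x^\lambda)$ to $M_t(x)$. With $G:=\log(1+nF)$, their contribution to the integrand is at most
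$$
\frac{F(x)-F(x^\lambda)}{F(x)+1/n}\le G(x)-G(x^\lambda).
$$
The map $x\mapsto x^\lambda$ changes each coordinate of a point of $A$ by at most $\lambda$. Its image $A^\lambda$ therefore satisfies $|A\setminus A^\lambda|\le2d\lambda H^{d-1}$. Since $0\le G\le\log(1+n)$, the contribution of $z$ to the integral is at most
$$
\int_AG\,dx-(1+\lambda)^{-d}\int_{A^\lambda}G\,dx\le\bigl(|A\setminus A^\lambda|+d\lambda|A|\bigr)\log(1+n)\le CH^{d-1}t\log n .
$$
Summing over $z\in Z$ finishes the proof. $\blacksquare$

### 6.3 Proofs Related to the Upper Bounds

**Proof of Theorem 7.** Let $H$, $h$, and $t_0$ be, in this order, the largest powers of $1/2$ such that
$$
H\le\min\Bigl\{\frac r{2\sqrt d},\frac\rho4\Bigr\},\qquad h\le\min\bigl\{H,\varepsilon^{\frac1{2\alpha+d}}\bigr\},\qquad t_0\le\min\bigl\{h^2,\varepsilon^{\frac2{d+1}}\bigr\}.
$$
Then $H\ge cr$ and
$$
h^{2\alpha}\le\varepsilon^{\frac{2\alpha}{2\alpha+d}}\le\varepsilon h^{-d}\le C\bigl(\varepsilon^{\frac{2\alpha}{2\alpha+d}}+\varepsilon r^{-d}\bigr). \tag{3}
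$$
Below, $t$ runs through the powers of $1/2$ in $[t_0,h^2]$, and $Q(x)$ is the dyadic cube of side $h$ containing $x$. For a cell $A$, let $\Theta_A$ be the set of candidates that satisfy (T) and are plausible on $A$.

*Step 1: two candidates.* For $\theta\in\Theta_A$ and $x\in T$, define
$$
\omega_\theta(x):=e_{Q(x)}^2+\frac{\varepsilon h^{1-d}}{\min\{w_\theta(x),h\}}\quad\text{if }w_\theta(x)\ge h^2,
$$
and $\omega_\theta(x):=e^2_{Q(x)}$ otherwise. For $\theta,\theta'\in\Theta_A$, define functions $\Gamma_t$ on $T\cap T'\cap A$ by
$$
\Gamma_{t_0}:=(g-g')^2\ \text{ on }\{w<t_0\},\qquad
\Gamma_t(x):=\varepsilon/|L_{Q(x)}|\ \text{ on }\{t/2\le w<t\}\quad(t>t_0),
$$
and by zero elsewhere. We claim that on $T\cap T'\cap A$,
$$
(g-g')^2\le C\Bigl(\omega_\theta+\omega_{\theta'}+\sum_t\Gamma_t\Bigr). \tag{4}
$$
This is trivial where $w<t_0$. Elsewhere it follows from Lemma 2(ii) with $L=L_{Q(x)}$. In the case $w\ge h^2$ we also use that $|L_{Q(x)}|\ge ch^{d-1}\min\{w,h\}$ by Lemma 4.

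Furthermore, for every $t$,
$$
\int_A\Gamma_t^2\,dx\le U_t:=C\varepsilon^2\log n\,\bigl(t^{-\frac{d+1}2}+t^{-\frac12}H^dh^{-2d}\bigr). \tag{5}
$$
For $t>t_0$, each cube $Q$ on which $\Gamma_t$ does not vanish contributes at most $\varepsilon^2/|L_Q|$, and Lemma 5 applies with $t/2$. For $t=t_0$ we use Lemma 2(iii), together with (3) and $\varepsilon\le\varepsilon^2t_0^{-(d+1)/2}$.

*Step 2: many candidates.* Let $\iota_{A,t}(\theta):=1$ if $T\cap A$ contains a point with $w_\theta<t$, and $\iota_{A,t}(\theta):=0$ otherwise. Let $\mu$ be a finitely supported probability measure on $\Theta_A$, and put $\pi_t:=\int\iota_{A,t}\,d\mu$.

If $\Gamma_t(x)\ne0$, then $x$ has depth less than $t$ for both candidates. The Cauchy–Schwarz inequality, (5), $M_t\le M$, and Lemma 6 thus yield
$$
\iint\int_A\frac{\Gamma_t}{M+1/n}\,dx\,d\mu\,d\mu\le\bigl(\pi_t^2U_t\bigr)^{\frac12}\Bigl(\int_A\frac{M_t^2}{(M+1/n)^2}\,dx\Bigr)^{\frac12}\le C\pi_t\beta_t ,
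$$
where
$$
\beta_t:=\varepsilon\log n\,\bigl(H^{\frac{d-1}2}t^{-\frac{d-1}4}+t^{\frac14}H^{d-\frac12}h^{-d}\bigr).
$$
For the term $\omega_\theta$ in (4), integration over $\theta'$ produces the factor $M/(M+1/n)\le1$. The term $\omega_{\theta'}$ is symmetric. Hence the hypothesis of Lemma 3 holds for $\Theta_A$ with
$$
\operatorname{pen}_A(\theta):=C\int_{T\cap A}\omega_\theta\,dx+C\sum_t\iota_{A,t}(\theta)\beta_t .
$$

*Step 3: the method.* On $A$, let $f_D$ be the function provided by Lemma 3, or zero if $\Theta_A=\emptyset$. The set $\Theta_A$ depends on $D$ only through the vector $(m_{k,\varphi})$, which takes finitely many values. Choosing one function for each value gives a measurable method. On $A$ it only uses samples in $A^*$, so it is $r$-local.

*Step 4: summing over the cells.* On the event of Lemma 2(i), every $(T,\delta)$ satisfying (T) and (B) gives a candidate $\theta=(\mathrm P,T,\delta)$ that belongs to all $\Theta_A$. Therefore
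$$
\mathcal E_T(f_D)\le b\Bigl(\frac1n+\sum_A\operatorname{pen}_A(\theta)\Bigr).
$$
For $s\le\rho$, a point of depth less than $s$ lies within distance $s$ of $\partial S$. For $s\le C$, the $s$-neighborhood of a convex surface in $X$ has volume at most $Cs$. Consequently $|\{x\in T:w_\theta<h\}|\le Ch$, and for each $t$ at most $CH^{1-d}$ cells have $\iota_{A,t}(\theta)=1$. There is no such cell if $t\le\delta$. With Lemma 1 and (3), we find
$$
\int_T\omega_\theta\,dx\le Ch^{2\alpha}+\varepsilon h^{-d}+\varepsilon h^{-1-d}\cdot Ch\le C\varepsilon h^{-d},
$$
$$
\sum_A\sum_t\iota_{A,t}(\theta)\beta_t\le C\varepsilon\log n\,\Bigl(\bigl(H^2\max\{\delta,t_0\}\bigr)^{-\frac{d-1}4}+h^{-d}\Bigr).
$$
If $t_0=h^2$, the first term in the last bracket is at most $h^{-d}$. Otherwise $\max\{\delta,t_0\}\ge\delta_n/2$. In both cases (3) gives the assertion. $\blacksquare$

**Proof of Theorem 10.** Take the single cell $A=X$, and let $\Theta$ be the set of all plausible candidates. By the Cauchy–Schwarz inequality and Lemma 2(iii),
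$$
I_X(\mu)^2\le C\log n\,\bigl(\varepsilon+\varepsilon^{\frac{4\alpha}{2\alpha+d}}\bigr)\int_X\frac{M^2}{(M+1/n)^2}\,dx\le C\log n\,\bigl(\varepsilon+\varepsilon^{\frac{4\alpha}{2\alpha+d}}\bigr).
$$
We apply Lemma 3 with a constant penalty, define $f_D$ as in Step 3 above, and use Lemma 2(i). $\blacksquare$

### 6.4 Proof of the Lower Bound

**Proof of Theorem 8.** Fix an $r$-local method. After clipping, we may assume that it has values in $[-1,1]$. All distributions below have uniform $\mathrm P_X$ and labels $\pm1$, so they are determined by their regression functions. We write $\mathbb E_f$ for the corresponding expectation.

Let $f,f':X\to[-\frac12,\frac12]$ satisfy $n\int_{B(x,r)\cap X}(f-f')^2\le1$. The data available for the prediction at $x$ then have laws with Kullback–Leibler divergence at most $4/3$. By Pinsker's inequality, their total variation distance is at most $5/6$. Hence
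$$
\mathbb E_f\bigl(f_D(x)-f(x)\bigr)^2+\mathbb E_{f'}\bigl(f_D(x)-f'(x)\bigr)^2\ge\tfrac1{12}\bigl(f(x)-f'(x)\bigr)^2 . \tag{6}
$$

Let $x_*$ be the center of $X$. In any dimension, let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $\kappa\in(0,1/8]$ be a sufficiently small constant. It suffices to treat the three terms of $\Psi_n$ separately.

*Step 1: the first two terms.* These are classical. Take $T=B(x_*,\rho)$ and $h:=\rho n^{-1/(2\alpha+d)}/2$. Choose at least $ch^{-d}$ disjoint balls $B(z_i,2h)\subset T$. The functions $\kappa h^\alpha\sum_i\sigma_i\chi((\cdot-z_i)/h)$ with $\sigma_i=\pm1$ satisfy (B). Applying (6) to pairs that differ in one sign and averaging, as in Assouad's lemma, gives the lower bound $ch^{2\alpha}$.

For the second term, apply (6) at every $x\in T$ to the two constant functions $\pm\kappa(nr^d)^{-1/2}$, and integrate over $T$.

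For the third term, put
$$
R_0:=\tfrac1{100},\qquad R:=\min\{r,R_0\},\qquad\ell:=2\sqrt{\delta_n/\kappa},\qquad s:=\sqrt{R\ell},\qquad a:=\sqrt{\kappa/(n\ell^{d+1})}\le\sqrt\kappa .
$$
If $\ell>\kappa^2R$, then $\delta_n\ge cr^2$, and the third term is at most a constant times the second. We thus assume $\ell\le\kappa^2R$, which gives $\ell\le\kappa s$ and $s\le\kappa R$. Our goal is the lower bound $c(R\ell)^{-(d-1)/2}/n$. Points of $\mathbb R^d$ are written as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$.

*Step 2: an array of tangencies.* Let $\zeta_1,\dots,\zeta_k$ be the points of $5\mathbb Z^{d-1}$ of norm at most $\kappa\sqrt{R/\ell}$. Then
$$
k\ge c(R/\ell)^{\frac{d-1}2},\qquad\|s\zeta_j\|\le\kappa R,\qquad\|\ell\zeta_i\|\le\kappa s .
$$
The $k^2$ points $u_{ij}:=s\zeta_j+\ell\zeta_i$ are $5\ell$-separated. For $\sigma\in\{-1,1\}^{k\times k}$, define
$$
\begin{aligned}
\psi_j^+(u)&:=\|u\|^2+2\chi(u/R)\bigl(\|u-s\zeta_j\|^2-\|u\|^2\bigr),\\
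\psi_i^-(u)&:=-\|u\|^2+2\sum_j\chi(u/s-\zeta_j)\bigl(\|u-s\zeta_j\|^2-\|u-u_{ij}\|^2\bigr),\\
\eta_\sigma(u)&:=-\kappa\ell^2\sum_{i,j}\sigma_{ij}\,\chi\bigl((u-u_{ij})/\ell\bigr),
\end{aligned}
$$
and let $\phi:=\min_j\psi_j^+$.

In each sum, the terms have disjoint supports. The brackets are affine in $u$. On the supports of the cutoffs, their values are at most $C\kappa R^2$ and $C\kappa s^2$ in modulus, and their gradients have norm at most $C\kappa R$ and $C\kappa s$, respectively. For small $\kappa$, it follows that
$$
\psi^\pm_i+\eta_\sigma\mp\|\cdot\|^2\ \text{ is supported in }B(0,2R)\text{ and has Hessian of norm at most }1. \tag{7}
$$

Next we show that
$$
\psi_i^-\le\phi\le\psi_j^+\quad\text{on }\mathbb R^{d-1}\text{ for all }i,j. \tag{8}
$$
Clearly $\phi\ge-\|\cdot\|^2$ everywhere, and $\phi(u)=-\|u\|^2+2\min_j\|u-s\zeta_j\|^2$ for $\|u\|\le R$. Suppose that the $j$-th term in $\psi_i^-$ does not vanish at $u$. Then $\|u-s\zeta_j\|\le2s$, so $\|u\|\le R$ and the minimum is attained at $j$. This proves (8).

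Consider the pairwise disjoint caps
$$
N_{ij}:=\bigl\{(u,z):\|u-u_{ij}\|\le\kappa\ell,\ |z-\phi(u)|\le\kappa\ell^2/4\bigr\}\subset B(0,R),
$$
each of volume $c\ell^{d+1}$. Their shape is the one familiar from edge estimation. For $(u,z)\in N_{ij}$, we have
$$
\psi_j^+(u)=\phi(u),\qquad\phi(u)-\psi_i^-(u)=2\|u-u_{ij}\|^2\le\kappa\ell^2/4,\qquad\eta_\sigma(u)=-\kappa\ell^2\sigma_{ij}.
$$
Since $\kappa\ell^2/2=2\delta_n$, every $(u,z)\in N_{ij}$ satisfies
$$
z\ge\psi_j^+(u)+\eta_\sigma(u)+2\delta_n\ \text{ if }\sigma_{ij}=1,\qquad
z\le\psi_i^-(u)+\eta_\sigma(u)-2\delta_n\ \text{ if }\sigma_{ij}=-1. \tag{9}
$$
Finally, let $F_\sigma(u,z):=a\operatorname{sign}(z-\phi(u)-\eta_\sigma(u))$. This function equals $a\sigma_{ij}$ on $N_{ij}$. Flipping $\sigma_{ij}$ changes it only on a set of volume at most $C\ell^{d+1}$.

*Step 3: one of the two sides loses.* Let $V:=5R\,\mathbb Z^{d-1}\cap B(0,R_0)$. Then $\#V\ge cR^{1-d}$, and $V=\{0\}$ if $R=R_0$. For $x_0\in B(x_*,5R_0)$ and $v\in V$, consider the volume-preserving map
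$$
\Sigma_{x_0,v}(u,z):=x_0+\bigl(u,\ z-2\langle v,u\rangle\bigr).
$$
It sends all caps into $B(x_*,7R_0)$. For $f=F_\sigma\circ\Sigma_{x_0,v}^{-1}$, put
$$
\mathcal L_{ij}(x_0,v,\sigma):=\mathbb E_f\int_{\Sigma_{x_0,v}(N_{ij})}(f_D-f)^2\,dx .
$$
By (6) and the choice of $a$, the average of $\mathcal L_{ij}$ over $\sigma$ is at least $ca^2\ell^{d+1}\ge c/n$. For $\tau=\pm1$, define
$$
\Lambda_\tau(x_0,v):=\frac1k\,2^{-k^2}\sum_\sigma\ \sum_{i,j:\,\sigma_{ij}=\tau}\mathcal L_{ij}(x_0,v,\sigma).
$$
We read $\Lambda_{-1}$ as the average loss on the negative caps of a row $i$, and $\Lambda_1$ as the average loss on the positive caps of a column $j$. We have $\Lambda_{-1}+\Lambda_1\ge ck/n$.

We now place many arrays along a paraboloid. For $o\in B(x_*,3R_0)$ and $\tau=\pm1$, let $x_v:=o-\tau(v,-\|v\|^2)$. As $o$ varies, $x_v$ runs through a ball that contains $B(x_*,R_0)$ and is contained in $B(x_*,5R_0)$. Hence
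$$
\sum_\tau\int_{B(x_*,3R_0)}\sum_{v\in V}\Lambda_\tau(x_v,v)\,do\ \ge\ \sum_{v\in V}\int_{B(x_*,R_0)}(\Lambda_{-1}+\Lambda_1)(x_0,v)\,dx_0 .
$$
We can therefore fix $o$ and $\tau$ such that
$$
\sum_{v\in V}\Lambda_\tau(x_v,v)\ge\frac{ck\,\#V}n\ge\frac cn(R\ell)^{-\frac{d-1}2}. \tag{10}
$$
For each $v$, choose a matrix $\sigma_v$ and an index $i_v$, denoting a row if $\tau=-1$ and a column if $\tau=1$, for which the loss on the caps of sign $\tau$ in that row or column is at least $\Lambda_\tau(x_v,v)$. We call the images of these caps under $\Sigma_{x_v,v}$ *selected*.

*Step 4: one distribution.* The horizontal projections of the points $x_v$ are $5R$-separated. Partition $X$ into the vertical cylinders over their Voronoi cells. On the cylinder of $v$, let
$$
f^*:=F_{\sigma_v}\circ\Sigma_{x_v,v}^{-1}.
$$
If $R=r$, the $r$-neighborhood of a selected cap has horizontal distance at most $2R$ from its $x_v$, so it stays within the cylinder of $v$. If $R<r$, there is only one cylinder. Since the method is $r$-local, its expected loss on each selected cap under $f^*$ is the same as in Step 3. The total over all selected caps is thus at least the right-hand side of (10).

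*Step 5: one convex set.* It remains to find a set $T$ that satisfies (T) and (B) and contains all selected caps. Put
$$
\Delta_v:=\psi^\tau_{i_v}+\eta_{\sigma_v}-\tau\|\cdot\|^2,\qquad
\psi(u):=\tau\|u\|^2+\sum_{v\in V}\Delta_v(u+\tau v),
$$
and let $O:=o+\{(u,z):\tau(z-\psi(u))\ge0\}$. By (7), the perturbations are supported in different Voronoi cells. So $\tau\psi$ is convex with Hessian of norm at most $3$, and $O$ is convex. We have
$$
\Sigma_{x_v,v}\bigl(u,\tau\|u\|^2\bigr)=o+\bigl(u-\tau v,\ \tau\|u-\tau v\|^2\bigr).
$$
Within the cylinder of $v$, the boundary of $O$ is therefore the image of the graph of $\psi^\tau_{i_v}+\eta_{\sigma_v}$ under $\Sigma_{x_v,v}$. By (8), $f^*=\tau a$ almost everywhere on $O\cap X$.

Define
$$
K:=\{x:B(x,\rho+\delta)\subset O\cap X\},\qquad T:=K^{+\rho}.
$$
Then $K$ is compact and convex, and $T^{+\delta}\subset O\cap X$. Since $a\le\sqrt\kappa$, multiplying the constant $\tau a$ by a smooth cutoff that equals $1$ on $X$ shows that (B) holds.

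Let $x$ be a point of a selected cap. By (9), it lies in $O$ at vertical distance at least $2\delta_n$ from $\partial O$. Its horizontal distance from $o$ is at most $2R_0$, and $\delta\le\ell^2\le R_0$. By (7), $\|\nabla\psi\|\le6R_0+2R\le1$ on $B(0,3R_0)$. It follows that $\operatorname{dist}(x,\partial O)\ge\delta$. Moreover, $B(x,3\rho)\subset X$.

If $\operatorname{dist}(x,\partial O)\ge\rho+\delta$, then $x\in K$. Otherwise, consider the ball of radius $\rho+\delta$ that touches $\partial O$ from inside at the boundary point nearest to $x$. Since $\rho+\delta\le1/3$, the Hessian bound and Taylor's formula show that this ball lies in $O$. Its center has distance $\rho+\delta-\operatorname{dist}(x,\partial O)\le\rho$ from $x$, so the ball also lies in $B(x,3\rho)\subset X$. The center thus belongs to $K$.

In both cases $x\in T$. In particular $K\ne\emptyset$, so (T) holds. By Step 4,
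$$
\mathbb E_{f^*}\mathcal E_T(f_D)\ge\frac cn(R\ell)^{-\frac{d-1}2}\ge\frac cn\bigl(r^2\delta_n\bigr)^{-\frac{d-1}4}.\qquad\blacksquare
$$
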